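# The Price of Hard Total-Cost Constraints in Contextual Bandits with Knapsacks, with Application to Fairness at Rate 1/T

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies contextual bandits with knapsacks [CBwK] with signed costs of unknown means, arbitrary i.i.d. contexts, and no null-cost action. The total-cost constraints must hold exactly after $T$ rounds, with high probability. Chzhen, Giraud, Li and Stoltz (2023) obtained a regret $\widetilde O\big((1+\|\lambda^\star\|)\sqrt T\big)$, where $\lambda^\star$ is an optimal dual variable, provided that all constraints can be tightened by about $\sqrt T$. We replace both this condition and this bound by a single quantity $\Gamma(L)$. It is the value lost in the static problem when, for the worst $n$, the total costs receive a shock of size $L\sqrt n$ with $n$ rounds left. For a poly-logarithmic $L$, one strategy meets the constraints with regret $3\Gamma(L)+\widetilde O(\sqrt T)$ whenever $\Gamma(L)$ is finite. Conversely, on every instance with non-degenerate noise, even a strategy knowing the instance cannot improve on $\Gamma(\kappa)+\kappa\sqrt T$, for a constant $\kappa>0$. In particular, two-sided constraints may have poly-logarithmic budgets. Average spendings can thus be equalized between groups up to $\widetilde O(1/T)$, instead of $\widetilde O(1/\sqrt T)$, with $\widetilde O(\sqrt T)$ regret.

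## 1 Setting, earlier work, and main contributions

A learner plays a known number $T\ge4$ of rounds. In round $t$, it sees a context $x_t\in\mathcal X$, drawn from an unknown distribution $\nu$ independently of the past, and selects an action $a_t$ in a finite set $\mathcal A$. It then observes a reward $r_t\in[0,1]$ and a cost vector $c_t\in[-1,1]^d$. Given the past, the learner's randomization, $x_t$ and $a_t$, their means are $r(x_t,a_t)$ and $c(x_t,a_t)$, where the functions $r$ and $c$ are unknown. For a given $B\in[0,1]^d$, the learner must end with $c_1+\dots+c_T\le TB$, coordinate by coordinate. It cannot stop early and need not have a null-cost action.

This is the setting of Chzhen et al. (2023), to which we add one piece of notation. Costs often satisfy linear relations by construction. For instance, a constraint on an absolute value is encoded by two opposite coordinates. We let $V\subseteq\mathbb R^d$ be a known linear subspace, of dimension $m\ge1$, containing all cost vectors. The choice $V=\mathbb R^d$ is always allowed.

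> **Box A: CBwK with hard constraints**
>
> **Known:** $\mathcal X$, $\mathcal A$, $T$, $B$, $V$. **Unknown:** $\nu$, $r$, $c$.
>
> **For** $t=1,\dots,T$: see $x_t\sim\nu$, select $a_t$, observe $r_t\in[0,1]$ and $c_t\in[-1,1]^d\cap V$.
>
> **Goal:** with probability at least $1-\delta$, have $\sum_t c_t\le TB$ and make $\sum_t r_t$ large.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbf 1=(1,\dots,1)$. The notation $\widetilde O$ hides factors polynomial in $d$ and $\ln(T/\delta)$.

**Earlier work in brief.** Bandits with knapsacks are due to Badanidiyuru et al. (2018). Contexts were added by Badanidiyuru et al. (2014) and, under modeling assumptions, by Agrawal and Devanur (2016), Han et al. (2023) and Slivkins et al. (2023). The result improved here is Theorem 1 of Chzhen et al. (2023). For a margin $b_T=\widetilde O(1/\sqrt T)$, it assumes that $B-2b_T\mathbf 1$ is non-negative and feasible. It then guarantees the constraints together with a regret $\widetilde O\big((1+\|\lambda^\star_{B-b_T\mathbf 1}\|)\sqrt T\big)$.

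**Main contributions in brief.**

1. We introduce the *price of robustness* $\Gamma(L)$. We give a strategy that meets the constraints with regret $3\Gamma(L_T)+\widetilde O(\sqrt T)$ as soon as $\Gamma(L_T)<\infty$, where $L_T=\widetilde O(1)$ (Theorem 1). It needs no knowledge of $\Gamma$, of a feasible policy, or of a suitable margin.
2. This guarantee contains the earlier one, up to $\widetilde O(1)$ factors, and goes beyond it in two ways. It allows poly-logarithmic budgets, in particular in the fairness problem (Corollary 2). It can also give a polynomially smaller regret when both results apply (Example 2).
3. The same function gives a lower bound on *every* instance with non-degenerate noise (Theorem 2). So $\Gamma$ determines both which constraints can be met and at what regret, up to an $\widetilde O(1)$ rescaling of its argument. A special case is the problem-dependent lower bound that Chzhen et al. left as a proof scheme.

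### 1.1 Detailed comparison with the literature

**Hard constraints on signed costs rely on uniform margins.** Liu et al. (2021) and Chzhen et al. (2023) avoid violations by tightening every average constraint by an amount of order $1/\sqrt T$ or more. Two opposite constraints with a smaller tolerance then become contradictory. Guo and Liu (2025) match the earlier regret bounds without knowing the feasibility margin, still for total budgets $\Omega(\sqrt T)$. Smaller budgets are well studied when costs are non-negative and the learner may stop (Badanidiyuru et al., 2018), but meeting the constraints is then automatic.

**Soft constraints leave a violation of order $\sqrt T$.** Guo, Zu and Liu (2025) obtain $\widetilde O(\sqrt T)$ regret and violation without Slater's condition. Ben Yahmed (2026) lowers the expected regret to a logarithmic one on non-degenerate instances, with the same violation. Sarkar and Sinha (2026) treat adversarial contexts. Yu, Lee and Lee (2026) give high-probability bounds without Slater's condition in online convex optimization. Turning a violation of order $\sqrt T$ into a hard guarantee by tightening again requires a uniform margin. Our Lemma 1 is a soft guarantee of this kind. We use it as a tool and do not claim its rate as new.

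**Correcting fluctuations by feedback is an old idea.** It underlies the biased coin of Efron (1971) and re-solving in revenue management (Jasin and Kumar, 2012). Bumpensanti and Wang (2020) re-solve only at a few times that accumulate near the horizon. Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022) use feedback in non-contextual bandits with knapsacks, under non-degeneracy conditions. Here, the learner must find out which corrections are possible, at each time scale, and how much budget to set aside for them.

**Other borrowed ideas.** Our first phase combines Blackwell's (1956) approachability, brought to bandits with convex knapsacks by Agrawal and Devanur (2014), with the step-size doubling of Chzhen et al. (2023). Preparing responses to extreme disturbances and interpolating between them comes from robust control and optimization (Scokaert and Mayne, 1998; Ben-Tal et al., 2004). The lower bound uses the fourth-moment method (Berger, 1997).

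### 1.2 Outline

Section 2 defines the regret and $\Gamma$, and states the fairness example and the estimation assumption. Section 3 presents the strategy and discusses its guarantee. Section 4 gives the lower bound and the limitations. Complete proofs are in the appendices.

## 2 Further description of the setting, and the price of robustness

A static policy $\pi$ is a measurable map from contexts to distributions over $\mathcal A$. Let
$$r(\pi)=\mathbb E_{X\sim\nu}\sum_a\pi_a(X)\,r(X,a),\qquad c(\pi)=\mathbb E_{X\sim\nu}\sum_a\pi_a(X)\,c(X,a).$$
The set $\mathcal K=\{(r(\pi),c(\pi))\}\subset\mathbb R\times V$ is convex and compact. Indeed, it is a continuous linear image of the set of policies, which is convex and weakly compact in $\mathbb L^2(\nu)^{\mathcal A}$.

A vector $B'\in\mathbb R^d$ is *feasible* if $c(\pi)\le B'$ for some $\pi$. We set
$$\operatorname{opt}(B')=\max\{r(\pi):c(\pi)\le B'\},$$
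with value $-\infty$ if $B'$ is infeasible. This function is concave and non-decreasing. We assume that $B$ is feasible, and define the regret as $R_T=T\operatorname{opt}(B)-\sum_{t\le T}r_t$.

An *optimal dual variable* for $B'$ is a vector $\lambda^\star_{B'}\ge0$ such that $\operatorname{opt}(B')=\max_\pi\{r(\pi)-\langle\lambda^\star_{B'},c(\pi)-B'\rangle\}$. One exists whenever some vector strictly smaller than $B'$ is feasible (Chzhen et al., 2023, Appendix A). By definition, it satisfies
$$\operatorname{opt}(B'')\le\operatorname{opt}(B')+\langle\lambda^\star_{B'},B''-B'\rangle\qquad\text{for all }B''.\tag{1}$$

**Definition 1.** For $L\ge0$ and an integer $1\le n\le T$, let
$$W_n(L)=\sup_\pi\ \inf_{\substack{w\in V\\ \|w\|\le L\sqrt n}}\left\{(T-n)\,r(\pi)+n\operatorname{opt}\Big(\frac{TB-(T-n)\,c(\pi)-w}{n}\Big)\right\}.$$
The *price of robustness* is
$$\Gamma(L)=T\operatorname{opt}(B)-\min_{1\le n\le T}W_n(L)\ \in[0,+\infty].$$

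The number $W_n(L)$ is the value of a game without noise. A planner follows $\pi$ for $T-n$ rounds, an opponent adds a shock $w$ to the total costs, and the planner re-optimizes over the last $n$ rounds. Finiteness of $\Gamma(L)$ means that, for each $n$, the planner can prepare for all such shocks. It may absorb them with unused budget, with a change of policy, or with both.

### 2.1 Motivating example: equal average spendings between groups

The example is that of Chzhen et al. (2023, Section 2.1), who adapted it from Chohlas-Wood et al. (2021). Each context $x$ belongs to a group $\operatorname{gr}(x)$ in a finite set $\mathcal G$. The group proportions $\gamma=(\gamma_g)_g$ are known, with minimum $\gamma_{\min}>0$. Round $t$ generates a random spending $s_t\in[0,1]$ with unknown mean $s(x_t,a_t)$. The requirements are
$$\sum_{t\le T}s_t\le TB_{\rm tot},\qquad\left|\frac1{T\gamma_g}\sum_{t\le T}s_t\mathbb 1_{\{\operatorname{gr}(x_t)=g\}}-\frac1T\sum_{t\le T}s_t\right|\le\tau\quad\text{for all }g.\tag{2}$$
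Put $y_t=(s_t\mathbb 1_{\{\operatorname{gr}(x_t)=g\}})_g$. Then (2) is an instance of Box A with $c_t=\Phi y_t$, where
$$\Phi y=\Big(\textstyle\sum_{g'}y_{g'},\ \big(\pm(y_g-\gamma_g\sum_{g'}y_{g'})\big)_g\Big),\qquad B=\big(B_{\rm tot},(\gamma_g\tau,\gamma_g\tau)_g\big).$$
We take for $V$ the range of $\Phi$, so that $m=|\mathcal G|$ while $d=1+2|\mathcal G|$.

Chzhen et al. take $1/\sqrt T$ to be the smallest possible order for $\tau$, because of central-limit fluctuations. That obstacle applies to static policies. Corollary 2 shows that an adaptive learner can avoid it.

### 2.2 Estimation of the mean rewards and costs

**Assumption 1.** For each $\delta'\in(0,1)$, there are an estimation procedure and a known number $\beta(\delta')\ge1$, of order $O(\ln(T/\delta'))$, with the following property. The procedure is fed with rounds whose contexts and actions are chosen in any non-anticipating way. After $n$ of them, it outputs functions $\hat r_n$, $\hat c_n$, and $\varepsilon_n:\mathcal X\times\mathcal A\to[0,1]$. With probability at least $1-\delta'$, for all $0\le n\le T$ and all $(x,a)$,
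$$|\hat r_n(x,a)-r(x,a)|\le\varepsilon_n(x,a),\qquad\|\hat c_n(x,a)-c(x,a)\|_\infty\le\varepsilon_n(x,a),$$
and $\sum_{t\le n}\varepsilon_{t-1}(x_t,a_t)\le\beta(\delta')\sqrt n$.

This is Assumption 2 of Chzhen et al. (2023), read at every sample size. Their Section 2.2 explains that it covers linear and logistic models. A procedure that needs to know its sample size can be restarted with sizes $1,2,4,\dots$ and risk $\delta'/(1+\log_2T)$, which preserves the order of $\beta$.

## 3 A new strategy: rehearsal, then landing

The strategy has two phases. The *rehearsal* learns responses to artificial shocks of several sizes and directions, while collecting near-optimal rewards. The *landing* consists of epochs of halving lengths. Each epoch mixes the rehearsed responses so as to absorb the error left by the previous one.

### 3.1 Analysis of the rehearsal

We first describe the rehearsal for general inputs. These are a length $T_0\le T$, a set $\Sigma$ of $S$ *scenarios*, a distribution $p$ on $\Sigma$ with all $p_\sigma\ge1/(ST_0)$, and a non-empty closed convex set $\mathcal U\subseteq V^\Sigma$. We equip $V^\Sigma$ with the inner product $\langle u,u'\rangle_p=\sum_\sigma p_\sigma\langle u_\sigma,u'_\sigma\rangle$ and its norm $\|\cdot\|_p$. Set
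$$\begin{gathered}\beta=\beta\Big(\frac\delta{4S}\Big),\qquad\Lambda=\ln\frac{32\,dST^2}\delta,\qquad\Upsilon=\Lambda+\beta\sqrt{S\Lambda},\\ D=\sqrt{dST_0},\qquad M=50\,\Upsilon D,\qquad H=54\,\Lambda\Upsilon\sqrt{dS}.\end{gathered}\tag{3}$$

> **Box B: Rehearsal**
>
> **Initialization:** $Q_0=0\in V^\Sigma$; step size $\eta=6\sqrt{T_0}/M^2$; one copy of the estimation procedure per scenario, with risk $\delta/(4S)$.
>
> **For** $t=1,\dots,T_0$:
>
> 1. For each $\sigma$, let $\lambda=\eta\,Q_{t-1,\sigma}$ and let $\hat r,\hat c,\varepsilon$ be the current outputs of copy $\sigma$. Breaking ties in a fixed order, define the deterministic policy
> $$\pi_{t,\sigma}(x)=\arg\max_a\big\{\hat r(x,a)-\langle\lambda,\hat c(x,a)\rangle+(1+\|\lambda\|_1)\,\varepsilon(x,a)\big\}.$$
> 2. Draw $\sigma_t\sim p$ independently, play $a_t=\pi_{t,\sigma_t}(x_t)$, and feed the round to copy $\sigma_t$.
> 3. Let $g_t\in V^\Sigma$ have block $\sigma_t$ equal to $c_t/p_{\sigma_t}$ and all other blocks zero. Let $z_t$ be the $\|\cdot\|_p$-projection of $Q_{t-1}+g_t$ onto $\mathcal U$, and let $Q'_t=Q_{t-1}+g_t-z_t$.
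> 4. If $\|Q'_t\|_p\le M$, set $Q_t=Q'_t$. Otherwise, end the current *regime*: set $Q_t=0$ and double $\eta$.
>
> **Output:** $\hat u=\frac1{T_0}\sum_tz_t\in\mathcal U$ and the mixtures $\bar\pi_\sigma=\frac1{T_0}\sum_t\pi_{t,\sigma}$.

**Lemma 1.** Let Assumption 1 hold. Let $(\pi^\star_\sigma)_\sigma$ be policies with $u^\star=(c(\pi^\star_\sigma))_\sigma\in\mathcal U$, and put $r^\star=\sum_\sigma p_\sigma r(\pi^\star_\sigma)$. With probability at least $1-\delta/2$:

- (a) $\big\|(c(\bar\pi_\sigma))_\sigma-\hat u\big\|_p\le H/\sqrt{T_0}$;
- (b) $\big\|\sum_{t\le T_0}c_t-T_0\sum_\sigma p_\sigma\hat u_\sigma\big\|\le H\sqrt{T_0}$;
- (c) both $\sum_{t\le T_0}r_t$ and $T_0\sum_\sigma p_\sigma r(\bar\pi_\sigma)$ are at least $T_0r^\star-2\Upsilon\sqrt{T_0}$.

The proof is in Appendix A. No dual variable appears in it. A regime can only end after it has gained over $(\pi^\star_\sigma)$ in optimistic reward, and this gain covers the worst possible loss of the next regime.

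### 3.2 The full strategy

Let $K=\lfloor\log_2T\rfloor-1$. The landing has $K$ epochs, of lengths $n_k=2^{K-k}$ for $1\le k\le K$. Its total length is $N=2^K-1$, and the rehearsal has length $T_0=T-N$. Then
$$T/8<n_1\le T/4\qquad\text{and}\qquad n_1\le N<T/2<T_0.\tag{4}$$
Let $\mathcal V$ consist of the $m$ vectors of an orthonormal basis of $V$ and their opposites. A scenario is an epoch together with a direction:
$$\Sigma=\{1,\dots,K\}\times\mathcal V,\qquad S=2mK,\qquad p_{k,v}=\frac{n_k}{2mN}.$$
Note that $p_{k,v}\ge1/(ST_0)$. With the constants (3), let
$$\ell=5mH,\qquad\ell_k=\ell\sqrt{n_k}\ \ (k\le K),\qquad\ell_{K+1}=\ell,\qquad L_T=3(K+1)\ell.$$

Define $h\in[0,1]^d$ by $h_i=\max\{w_i:w\in V,\ \|w\|\le1\}$, so that $w\le\|w\|\,h$ for all $w\in V$. For $u\in V^\Sigma$ and $l\in\mathbb R^{K+1}$, let
$$F(u;l)=T_0\sum_\sigma p_\sigma u_\sigma+\sum_{k=1}^K\max_{v\in\mathcal V}\big(n_ku_{k,v}+l_kv\big)+l_{K+1}h,$$
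where maxima are taken coordinate-wise. Each coordinate of $F$ is jointly convex in $(u,l)$. The target set is the known polyhedron
$$\mathcal U=\big\{u\in V^\Sigma:F(u;\ell_1,\dots,\ell_{K+1})\le TB\big\}.\tag{5}$$
It contains the tables of mean costs that respect the budget whichever shock $\ell_kv$ has to be absorbed in each epoch $k$.

> **Box C: Rehearsal and landing**
>
> Run Box B with these inputs (play arbitrarily if $\mathcal U$ is empty). Set $e_0=\sum_{t\le T_0}c_t-T_0\sum_\sigma p_\sigma\hat u_\sigma$.
>
> **For** epochs $k=1,\dots,K$:
>
> 1. If $\|e_{k-1}\|\le\ell_k/m$, set $\displaystyle\alpha_{k,v}=\frac1{2m}+\frac{\langle e_{k-1},v\rangle}{2\ell_k}$ for $v\in\mathcal V$. Otherwise, set $\alpha_{k,v}=\frac1{2m}$.
> 2. Play the policy $\sum_v\alpha_{k,v}\bar\pi_{k,v}$ for $n_k$ rounds.
> 3. Set $e_k=\sum_{t\in\text{epoch }k}c_t-n_k\sum_v\alpha_{k,v}\hat u_{k,v}$.

The strategy never estimates $\nu$. Each projection in Box B is a convex quadratic program of size polynomial in $d$ and $\ln T$.

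**Lemma 2.** If $\Gamma(L_T)<\infty$, there are policies $(\pi^\star_\sigma)_\sigma$ such that $(c(\pi^\star_\sigma))_\sigma$ belongs to the set (5) and
$$T\sum_\sigma p_\sigma r(\pi^\star_\sigma)\ge T\operatorname{opt}(B)-\Gamma(L_T)-2.$$

**Theorem 1.** Fix $\delta\in(0,1)$ and let Assumption 1 hold. If $\Gamma(L_T)<\infty$, then with probability at least $1-\delta$, the strategy of Box C satisfies
$$\sum_{t\le T}c_t\le TB\qquad\text{and}\qquad R_T\le3\,\Gamma(L_T)+8\,\Upsilon\sqrt T.$$
Here $L_T=O(m^2\sqrt d\,\beta\Lambda^{7/2})$ and $\Upsilon=O(\sqrt m\,\beta\Lambda)$ are both $\widetilde O(1)$.

The proofs are in Appendices B and C, and rest on three observations.

First, Definition 1 protects against a shock at a single time, while the landing faces one in every epoch. Averaging one plan per epoch gives a plan that resists all of them, at the price of a factor $K+1$ in their sizes.

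Second, the scenarios of epoch $k$ are rehearsed about $n_k$ times in total. The estimation error accumulated over that epoch is therefore $\widetilde O(\sqrt{n_k})$, like the noise. Both are small enough for the next epoch to absorb, and the last error is $\widetilde O(1)$.

Third, the rehearsal only controls the reward under uniform weights $\alpha_{k,v}$. If the actual weights lost much more, their mirror image would gain more than the concavity of $\operatorname{opt}$ allows.

### 3.3 Discussion of the regret bound

The next lemma relates $\Gamma$ to more familiar quantities. It is proved in Appendix D, along with Corollary 2 and the two examples. Let $P_V$ be the orthogonal projection onto $V$.

**Lemma 3.** Let $L>0$ and $\rho,Z\ge0$. Put
$$\mu=\min\Big\{L\sqrt T,\ \frac{L^2}{4\rho}\Big\},\qquad B'=B-\frac\mu T\mathbf 1.$$

1. Suppose that for all $u\in V$ with $\|u\|\le\rho$, the vector $B'-u$ is feasible and $\operatorname{opt}(B'-u)\ge\operatorname{opt}(B')-Z\|u\|$. Then
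$$\Gamma(L)\le T\big(\operatorname{opt}(B)-\operatorname{opt}(B')\big)+ZL\sqrt T.$$
Under the feasibility condition alone, one may take $Z=1/\rho$ if $\rho>0$, and $Z=0$ if $\rho=0$.
2. Every optimal dual variable for $B$ satisfies $\Gamma(L)\ge L\sqrt T\,\|P_V\lambda^\star_B\|$.

Thus the ability to move mean costs by $\rho$ lowers the total margin needed from $\sqrt T$ to $1/\rho$. The case $\rho=0$, combined with (1), gives back Theorem 1 of Chzhen et al., up to $\widetilde O(1)$ factors in the margin and in the bound.

**Corollary 1.** Let Assumption 1 hold and let $b=L_T/\sqrt T$. If $B-2b\mathbf 1$ is feasible, then with probability at least $1-\delta$, Box C meets the constraints and
$$R_T\le\big(3L_T\|\lambda^\star_{B-b\mathbf 1}\|_1+8\Upsilon\big)\sqrt T.$$

If only this special case is wanted, the factor $m^2$ in $L_T$ can be avoided. Run Box B alone, with $S=1$, $T_0=T$, $b=H/\sqrt T$ and $\mathcal U=\{u\in V:u\le B-b\mathbf 1\}$. When $B-b\mathbf 1$ is feasible, Lemma 1 yields the constraints and $R_T\le T(\operatorname{opt}(B)-\operatorname{opt}(B-b\mathbf 1))+2\Upsilon\sqrt T$.

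In the fairness example, the mean spending attainable on group $g$ ranges between
$$\underline y_g=\mathbb E\big[\mathbb 1_{\{\operatorname{gr}(X)=g\}}\min_as(X,a)\big]\qquad\text{and}\qquad\overline y_g=\mathbb E\big[\mathbb 1_{\{\operatorname{gr}(X)=g\}}\max_as(X,a)\big].$$

**Corollary 2.** In the example of Section 2.1, let Assumption 1 hold. Suppose that some $s_0$ and $\rho_0>0$, unknown to the learner, satisfy $s_0+\rho_0\le B_{\rm tot}$ and $[\gamma_gs_0-\rho_0,\gamma_gs_0+\rho_0]\subseteq[\underline y_g,\overline y_g]$ for all $g$. If
$$T\ge\frac{L_T^2}{\rho_0^2}\qquad\text{and}\qquad\tau\ge\frac{L_T^2}{\rho_0\gamma_{\min}\,T},$$
then with probability at least $1-\delta$, Box C meets (2) and
$$R_T\le\Big(\frac{6L_T}{\rho_0}+8\Upsilon\Big)\sqrt T+\frac{3L_T^2}{\rho_0^2\gamma_{\min}}.$$

The condition says that some fair and affordable spending profile can be adjusted up and down in each group. It holds, for instance, if $B_{\rm tot}>0$, all $\overline y_g$ are positive, and some action spends nothing. One may then take $s_0=\frac12\min\{B_{\rm tot},\min_g\overline y_g\}$ and $\rho_0=\gamma_{\min}s_0$. The tolerance $\widetilde O(1/T)$ is, up to $\widetilde O(1)$ factors, the contribution of a single individual to (2).

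**Example 1 (the smallest two-sided budget).** Let $c_t=(y_t,-y_t)$ and $B=(\tau,\tau)$, and let $V$ be spanned by $(1,-1)$. Suppose that the attainable means of $y_t$ form the interval $[-\rho,\rho]$. Then $\Gamma(L)<\infty$ if and only if
$$T\tau\ge\max_{1\le n\le T}\big(L\sqrt{n/2}-\rho n\big).$$
A total budget $\widetilde O(\min\{\sqrt T,1/\rho\})$ is therefore enough.

**Example 2 (a smaller regret above $\sqrt T$ budgets).** Four actions produce random vectors $y_t\in[-\frac12,\frac12]^2$ whose means are the four points $(\pm\frac14,\pm\frac14)$. An action with mean $(y_1,y_2)$ has mean reward $\frac12+y_2$. For $\theta=T^{-1/3}$, let
$$c_t=(y_{t,1}+\theta y_{t,2},\ -y_{t,1}+\theta y_{t,2},\ y_{t,2}),\qquad B=(\theta/8,\ \theta/8,\ 1),$$
and let $V$ be the plane containing these costs. All total budgets are at least of order $T^{2/3}$, so the theorem of Chzhen et al. applies for large $T$. It gives $\widetilde O(T^{5/6})$, and a uniform margin $T^{-1/2}$ does lower $T\operatorname{opt}$ by $T^{5/6}$. Theorem 1 gives $\widetilde O(\sqrt T)$.

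## 4 Optimality on every instance, and limitations

**Assumption 2 (lower bound only).** There is $\varsigma>0$ such that, under any strategy, for all $t$ and all $\theta\in\mathbb R\times V$, the variance of $\langle\theta,(r_t,c_t)\rangle$ given the first $t-1$ rounds is at least $\varsigma^2\|\theta\|^2$.

This assumption only concerns the noise. Any mean functions bounded away from the ends of their ranges are compatible with it: add independent noise, uniform on a small sphere of $\mathbb R\times V$.

**Theorem 2.** Fix any instance satisfying Assumption 2, and let
$$\kappa=\frac{\varsigma^3}{32(d+1)},\qquad\delta_0=\Big(\frac{\varsigma^2}{16(d+1)}\Big)^4.$$
For every strategy, even one that knows the instance, and every real $\bar R<\Gamma(\kappa)+\kappa\sqrt T$,
$$\mathbb P\Big(\sum_{t\le T}c_t\le TB\ \text{ and }\ R_T\le\bar R\Big)\le1-\delta_0.$$
In particular, if $\Gamma(\kappa)=\infty$, every strategy violates the constraints with probability at least $\delta_0$.

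The proof is in Appendix E. Under both assumptions and for $\delta<\delta_0$, the best regret that can be guaranteed together with the constraints thus lies between
$$\Gamma(\kappa)+\kappa\sqrt T\qquad\text{and}\qquad3\,\Gamma(L_T)+8\,\Upsilon\sqrt T,$$
where an infinite value means that the constraints cannot be met. Three consequences follow.

- By Lemma 3, the lower bound is at least $\kappa(1+\|P_V\lambda^\star_B\|)\sqrt T$. For $V=\mathbb R^d$, this proves the bound proposed in Section 4 of Chzhen et al. (2023). Example 2 shows that $P_V$ cannot be dropped in general.
- For $V=\mathbb R^d$, taking $n=T$ in Definition 1 shows that $B-\kappa\mathbf 1/\sqrt{dT}$ must be feasible. A total slack of order $\sqrt T$ is therefore necessary when the noise has full dimension.
- In Example 1, let $\rho\le\kappa/\sqrt8$. Taking $n=\min\{T,\lfloor\kappa^2/(8\rho^2)\rfloor\}$ shows that $T\tau\ge\kappa\sqrt{n/8}$ is necessary. The order $\min\{\sqrt T,1/\rho\}$ is therefore sharp.

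**Limitation 1: the two bounds use different shock sizes.** The ratio $\Gamma(L_T)/\Gamma(\kappa)$ can be large, or infinite, close to a kink of $\operatorname{opt}$ or to the threshold of achievability. The constants and the powers of $d$ and $\ln T$ in $L_T$ are large and have not been optimized.

**Limitation 2: low noise is not exploited.** Theorem 1 allows null-cost actions and deterministic costs, but better bounds may then be possible, and Assumption 2 excludes null-cost actions. Also, both theorems concern the realized regret with high probability. The expected regret can be smaller.

**Limitation 3: only the final round is constrained.** The strategy uses its knowledge of $T$ and $V$. It does not keep disparities between groups poly-logarithmic at intermediate rounds.

## Appendix A. Proof of Lemma 1

We use two standard bounds on a sum of $n$ martingale differences. Each fails with probability at most $e^{-\Lambda}$.

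- *Hoeffding–Azuma.* If each difference has a conditional range of length at most $b$, the sum is at most $b\sqrt{n\Lambda/2}$.
- *Freedman (1975).* If the differences are bounded by $b$ in absolute value and their conditional variances sum to at most $v$, the sum is at most $\sqrt{2v\Lambda}+\frac23b\Lambda$.

Unless specified, sums over $t$ in this appendix range over $1,\dots,T_0$. Let $q_t=Q_{t-1,\sigma_t}$, and let $\omega_t$ be the width $\varepsilon(x_t,a_t)$ used in round $t$. Let $r^\star_t$ and $c^\star_t$ be the averages of $r(x_t,a)$ and $c(x_t,a)$ over $a\sim\pi^\star_{\sigma_t}(x_t)$. By construction,
$$\|Q_{t-1}\|_p\le M,\qquad\|q_t\|\le\frac M{\sqrt{p_{\sigma_t}}},\qquad\|g_t\|_p^2\le\frac d{p_{\sigma_t}}\le D^2,\qquad\|u^\star\|_p^2\le d.\tag{6}$$
Note also that $\Upsilon\ge\Lambda\ge3$ and $\Upsilon\ge\sqrt S$.

**Step 1: The favorable event.** Consider five events.

(E1) All $S$ copies satisfy the conclusions of Assumption 1. This fails with probability at most $\delta/4$.

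(E2) $\sum_t1/p_{\sigma_t}\le2\Lambda ST_0$. The variables $1/(ST_0p_{\sigma_t})$ are independent, lie in $[0,1]$, and have means summing to $1$. The exponential of their sum thus has mean at most $e^{e-1}$. By Markov's inequality, (E2) fails with probability at most $e^{e-1-2\Lambda}\le e^{-\Lambda}$.

(E3) For every interval $I$ of rounds, $\sum_{t\in I}\xi_t\le7\Lambda MD$, where
$$\xi_t=\langle q_t,\ c_t-c(x_t,a_t)+c^\star_t\rangle-\langle Q_{t-1},u^\star\rangle_p.$$
Given the first $t-1$ rounds, $\sigma_t$ and $x_t$ are independent with laws $p$ and $\nu$, so $\xi_t$ has conditional mean zero. By (6), $|\xi_t|\le4MD$, and its conditional variance is at most $9d\|Q_{t-1}\|_p^2\le9dM^2$. Freedman's inequality gives the bound $(\sqrt{18\Lambda}+\frac83\Lambda)MD\le7\Lambda MD$. By a union bound over intervals, (E3) fails with probability at most $T^2e^{-\Lambda}$.

(E4) $\big\|\sum_tg_t-T_0(c(\bar\pi_\sigma))_\sigma\big\|_p\le3\Lambda\Upsilon D$. Each coordinate of $\sqrt{p_\sigma}\,(g_{t,\sigma}-c(\pi_{t,\sigma}))$ is a martingale difference bounded by $2\sqrt{ST_0}$, with conditional variance at most $1$. By Freedman's inequality, all $dS$ corresponding sums are at most $3\Lambda\sqrt{ST_0}$ in absolute value, except with probability $2dSe^{-\Lambda}$. The norm is then at most $3\Lambda\sqrt S\,D\le3\Lambda\Upsilon D$.

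(E5) Each of the three sums
$$\sum_t(r^\star_t-r^\star),\qquad\sum_t\big(r_t-r(x_t,a_t)\big),\qquad\sum_t\Big(\sum_\sigma p_\sigma r(\pi_{t,\sigma})-r(x_t,a_t)\Big)$$
is at least $-\sqrt{T_0\Lambda/2}$. By Hoeffding–Azuma, this fails with probability at most $3e^{-\Lambda}$.

The total failure probability is at most $\delta/4+(T^2+2dS+4)e^{-\Lambda}\le\delta/2$. From now on, all five events hold.

**Step 2: Analysis of one regime.** Number the non-empty regimes $0,\dots,J$. Regime $j$ is an interval $I_j$ with last round $t_j$ and step size $\eta_j=2^j\cdot6\sqrt{T_0}/M^2$.

Let $t\in I_j$ and $\lambda=\eta_jq_t$. By (E1), the index maximized in Box B is at least $r(x_t,a)-\langle\lambda,c(x_t,a)\rangle$ for every $a$. At $a=a_t$, it exceeds this value by at most $2(1+\|\lambda\|_1)\omega_t$. Comparing $a_t$ with $a\sim\pi^\star_{\sigma_t}(x_t)$ gives
$$\langle q_t,c(x_t,a_t)-c^\star_t\rangle\le\frac{\Delta_t}{\eta_j}+2\sqrt d\,\|q_t\|\,\omega_t,\qquad\text{where }\ \Delta_t=r(x_t,a_t)-r^\star_t+2\omega_t\le3.$$

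Since $z_t$ is a projection and $u^\star\in\mathcal U$,
$$\|Q'_t\|_p\le\|Q_{t-1}+g_t-u^\star\|_p.\tag{7}$$
Moreover, $\langle Q_{t-1},g_t-u^\star\rangle_p=\xi_t+\langle q_t,c(x_t,a_t)-c^\star_t\rangle$. Squaring (7) and using (6) therefore yields
$$\tfrac12\|Q'_t\|_p^2-\tfrac12\|Q_{t-1}\|_p^2\le\frac{\Delta_t}{\eta_j}+\xi_t+2\sqrt d\,\|q_t\|\,\omega_t+\frac d{p_{\sigma_t}}+d.\tag{8}$$

Let $N_\sigma$ be the number of rounds with $\sigma_t=\sigma$. By (6), (E1), Cauchy–Schwarz and (E2),
$$2\sqrt d\sum_t\|q_t\|\,\omega_t\le2\sqrt d\,M\beta\sum_\sigma\sqrt{\frac{N_\sigma}{p_\sigma}}\le2\sqrt d\,M\beta\sqrt{S\cdot2\Lambda ST_0}\le3MD\beta\sqrt{S\Lambda}.$$
Also by (E2), $\sum_t(d/p_{\sigma_t}+d)\le3\Lambda D^2$.

A regime starts from $Q=0$, and $Q_t=Q'_t$ before its last round, so (8) telescopes over $I_j$. With (E3) and $M=50\Upsilon D$, we get
$$\tfrac12\|Q'_{t_j}\|_p^2\le\frac1{\eta_j}\sum_{t\in I_j}\Delta_t+7\Upsilon MD+3\Lambda D^2\le\frac1{\eta_j}\sum_{t\in I_j}\Delta_t+\frac{M^2}6.\tag{9}$$

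**Step 3: Each regime pays for the next.** For $j<J$, we have $\|Q'_{t_j}\|_p>M$. Hence (9) gives
$$\sum_{t\in I_j}\Delta_t\ge\frac{\eta_jM^2}3=2^{j+1}\sqrt{T_0}\quad(j<J),\qquad\sum_{t\in I_J}\Delta_t\ge-\frac{\eta_JM^2}6=-2^J\sqrt{T_0}.$$
If $J\ge1$, the bounds for regimes $J-1$ and $J$ cancel out. In all cases,
$$\sum_t\Delta_t\ge-\sqrt{T_0}.\tag{10}$$
Since $\Delta_t\le3$, we also have $2^J\le3\sqrt{T_0}$. Thus $J+1\le\log_2(6\sqrt T)\le\Lambda$.

**Step 4: Conclusion.** By (6) and (7), $\|Q'_t\|_p\le M+2D\le51\Upsilon D$. Therefore
$$\Big\|\sum_tg_t-T_0\hat u\Big\|_p=\Big\|\sum_{j=0}^JQ'_{t_j}\Big\|_p\le51\Lambda\Upsilon D.$$
Together with (E4) and $54\Lambda\Upsilon D=H\sqrt{T_0}$, this proves (a). It also proves (b), because $\sum_\sigma p_\sigma g_{t,\sigma}=c_t$ and $\|\sum_\sigma p_\sigma u_\sigma\|\le\|u\|_p$ for all $u$.

By (E1), $\sum_t\omega_t\le\beta\sum_\sigma\sqrt{N_\sigma}\le\beta\sqrt{ST_0}$. With (10) and (E5), both quantities in (c) are then at least
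$$T_0r^\star-\big(1+\sqrt{2\Lambda}+2\beta\sqrt S\big)\sqrt{T_0}\ge T_0r^\star-2\Upsilon\sqrt{T_0}.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Let $W=T\operatorname{opt}(B)-\Gamma(L_T)$. By Definition 1, for each $n$ there is a policy $\pi$ with the following property. Every $w\in V$ with $\|w\|\le L_T\sqrt n$ has a response $\pi^w$ such that
$$(T-n)c(\pi)+nc(\pi^w)+w\le TB,\qquad(T-n)r(\pi)+nr(\pi^w)\ge W-1.\tag{11}$$

Call a family $(\pi_\sigma)_\sigma$ a *plan*. Its *costs* are $(c(\pi_\sigma))_\sigma$ and its *value* is $T\sum_\sigma p_\sigma r(\pi_\sigma)$. For $1\le k\le K+1$, let $l^{(k)}\in\mathbb R^{K+1}$ have $k$-th entry $(K+1)\ell_k$ and all other entries zero. For each such $k$, we build a plan of value at least $W-2$ whose costs $u^{(k)}$ satisfy $F(u^{(k)};l^{(k)})\le TB$.

**Step 1: A plan for each epoch $k\le K$.** Take $n=\lceil Tn_k/N\rceil$. By (4), $n_k\le n\le\min\{8n_k,T\}$. For $v\in\mathcal V$, consider the shock
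$$w_v=\frac n{n_k}(K+1)\ell_k\,v,\qquad\|w_v\|=(K+1)\ell\sqrt{n/n_k}\,\sqrt n\le L_T\sqrt n.$$
Let $\pi^{\rm av}$ be the average of the $2m$ responses $\pi^{w_v}$, and let $\pi^\circ=((T-n)\pi+n\pi^{\rm av})/T$. The shocks sum to zero, so averaging (11) gives $c(\pi^\circ)\le B$ and $Tr(\pi^\circ)\ge W-1$.

Since $n/T\ge n_k/N$, we can write $\pi^\circ=\frac{n_k}N\pi^{\rm av}+(1-\frac{n_k}N)\pi'$ for some policy $\pi'$. Assign $\pi^{w_v}$ to scenario $(k,v)$, and $\pi'$ to the scenarios of all other epochs. The $p$-average of this plan is $\pi^\circ$, so its value is at least $W-1$. Moreover,
$$\begin{aligned}F(u^{(k)};l^{(k)})&=Tc(\pi^\circ)-n_kc(\pi^{\rm av})+\max_v\Big(n_kc(\pi^{w_v})+\frac{n_k}nw_v\Big)\\&=\Big(1-\frac{n_k}n\Big)Tc(\pi^\circ)+\frac{n_k}n\max_v\Big((T-n)c(\pi)+nc(\pi^{w_v})+w_v\Big)\le TB.\end{aligned}$$

**Step 2: A plan for $k=K+1$.** Take $n=1$ in (11) and assign $\pi$ to all scenarios. The value of this plan is $Tr(\pi)\ge W-2$.

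Fix a coordinate $i$, and choose $w\in V$ with $\|w\|\le L_T$ and $w_i=L_Th_i$. The vector $c(\pi)-c(\pi^w)$ lies in $V$ and has norm at most $2\sqrt d$, so its $i$-th coordinate is at most $2\sqrt d\,h_i$. Then (11) gives
$$Tc_i(\pi)+(L_T-2\sqrt d)\,h_i\le TB_i.$$
As $L_T-2\sqrt d\ge(K+1)\ell$, we get $F(u^{(K+1)};l^{(K+1)})=Tc(\pi)+(K+1)\ell h\le TB$.

**Step 3: Averaging.** Let $(\pi^\star_\sigma)$ be the average of the $K+1$ plans. Its value is at least $W-2$. The average of the vectors $l^{(k)}$ is $(\ell_1,\dots,\ell_{K+1})$. By joint convexity of $F$, the costs of this plan belong to $\mathcal U$. $\blacksquare$

## Appendix C. Proof of Theorem 1

Write $\Gamma=\Gamma(L_T)$, and apply Lemma 1 to the policies of Lemma 2. For weights $\alpha=(\alpha_{k,v})$, let
$$G(\alpha)=\sum_kn_k\sum_v\alpha_{k,v}\,r(\bar\pi_{k,v}).$$
The policy of each epoch is fixed when that epoch starts. By Hoeffding–Azuma, except with probability $(2dK+1)e^{-\Lambda}\le\delta/2$, we have for all $k$
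$$\Big\|\sum_{t\in\text{epoch }k}c_t-n_k\sum_v\alpha_{k,v}c(\bar\pi_{k,v})\Big\|\le\sqrt{2dn_k\Lambda}\le H\sqrt{n_k},\tag{12}$$
as well as
$$\sum_{t>T_0}r_t\ge G(\alpha)-\sqrt{N\Lambda/2}.\tag{13}$$
We work on the event, of probability at least $1-\delta$, where (12), (13) and the conclusions of Lemma 1 hold.

**Step 1: The errors shrink with the epochs.** Let $\psi_\sigma=c(\bar\pi_\sigma)-\hat u_\sigma\in V$. For any numbers $\chi_v\in[0,1/m]$, Cauchy–Schwarz and Lemma 1(a) give
$$\Big\|n_k\sum_v\chi_v\psi_{k,v}\Big\|\le2N\sum_vp_{k,v}\|\psi_{k,v}\|\le2N\sqrt{\frac{n_k}N}\,\|\psi\|_p\le2H\sqrt{n_k}.\tag{14}$$
All the $e_k$ lie in $V$. By Lemma 1(b) and (4), $\|e_0\|\le H\sqrt{8n_1}$. The weights of Box C always lie in $[0,1/m]$, so (12) and (14) give $\|e_k\|\le3H\sqrt{n_k}$ for $k\ge1$. Since epoch lengths halve,
$$\|e_{k-1}\|\le5H\sqrt{n_k}=\ell_k/m\quad(1\le k\le K),\qquad\|e_K\|\le3H\le\ell.\tag{15}$$
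The first case of Box C thus applies in every epoch. As $\sum_vv=0$ and $\sum_v\langle e,v\rangle v=2e$ for $e\in V$, the weights satisfy
$$\sum_v\alpha_{k,v}=1,\qquad\sum_v\alpha_{k,v}\,\ell_kv=e_{k-1}.\tag{16}$$

**Step 2: The constraints hold.** We use in turn the definition of the $e_k$, identity (16), the bound $e_K\le\ell h$, and $\hat u\in\mathcal U$:
$$\begin{aligned}\sum_{t\le T}c_t&=T_0\sum_\sigma p_\sigma\hat u_\sigma+\sum_{k=1}^Kn_k\sum_v\alpha_{k,v}\hat u_{k,v}+\sum_{k=0}^Ke_k\\&=T_0\sum_\sigma p_\sigma\hat u_\sigma+\sum_{k=1}^K\sum_v\alpha_{k,v}\big(n_k\hat u_{k,v}+\ell_kv\big)+e_K\\&\le F(\hat u;\ell_1,\dots,\ell_{K+1})\le TB.\end{aligned}$$

**Step 3: The mirror weights cannot gain much.** Let $\alpha'_{k,v}=1/m-\alpha_{k,v}$. For each $k$, these weights lie in $[0,1/m]$, sum to $1$, and satisfy $\sum_v\alpha'_{k,v}\ell_kv=-e_{k-1}$. For the realized values of all quantities, define the static policy
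$$\pi'=\frac1T\Big(T_0\sum_\sigma p_\sigma\bar\pi_\sigma+\sum_kn_k\sum_v\alpha'_{k,v}\bar\pi_{k,v}\Big).$$
Since $\hat u\in\mathcal U$ and $h\ge0$,
$$Tc(\pi')=T_0\sum_\sigma p_\sigma\hat u_\sigma+\sum_k\sum_v\alpha'_{k,v}\big(n_k\hat u_{k,v}+\ell_kv\big)+w\le TB+w,$$
where
$$w=T_0\sum_\sigma p_\sigma\psi_\sigma+\sum_k\Big(n_k\sum_v\alpha'_{k,v}\psi_{k,v}+e_{k-1}\Big)\in V.$$
By (4), $\sum_k\sqrt{n_k}\le2\sqrt T$. Lemma 1(a), (14) and (15) then give
$$\|w\|\le H\sqrt T+7H\sum_k\sqrt{n_k}\le15H\sqrt T\le L_T\sqrt T.$$
Definition 1 with $n=T$ shows that $T\operatorname{opt}(B-w/T)\ge T\operatorname{opt}(B)-\Gamma$. By concavity,
$$Tr(\pi')\le T\operatorname{opt}(B+w/T)\le2T\operatorname{opt}(B)-T\operatorname{opt}(B-w/T)\le T\operatorname{opt}(B)+\Gamma.\tag{17}$$

**Step 4: The regret.** Let $\bar r=\sum_\sigma p_\sigma r(\bar\pi_\sigma)$. We have $G(\alpha)+G(\alpha')=2N\bar r$ and $Tr(\pi')=T_0\bar r+G(\alpha')$. Hence
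$$G(\alpha)=(T+N)\,\bar r-Tr(\pi').$$
Combine this with Lemma 1(c), (13) and (17). Since $T_0+T+N=2T$,
$$\sum_{t\le T}r_t\ge2T\Big(r^\star-\frac{2\Upsilon}{\sqrt{T_0}}\Big)-T\operatorname{opt}(B)-\Gamma-\sqrt{N\Lambda/2}.$$
Finally, $Tr^\star\ge T\operatorname{opt}(B)-\Gamma-2$ by Lemma 2. With (4), we conclude that
$$R_T\le3\Gamma+4+4\sqrt2\,\Upsilon\sqrt T+\tfrac12\sqrt{T\Lambda}\le3\Gamma+8\Upsilon\sqrt T.$$
The orders of $L_T$ and $\Upsilon$ follow from (3), $S=2mK$ and $K=O(\Lambda)$. $\blacksquare$

## Appendix D. Proofs for Section 3.3

**Proof of Lemma 3.** For the first part, fix $n$ and let $\pi$ be optimal for $B'$. Then $TB-(T-n)c(\pi)\ge nB'+\mu\mathbf 1$. Split a shock as $w=nu+w'$, where $u$ is the non-negative multiple of $w$ with norm $\min\{\rho,\|w\|/n\}$. We have
$$\|w'\|\le(L\sqrt n-\rho n)_+\le\mu.$$
The argument of $\operatorname{opt}$ in Definition 1 is therefore at least $B'-u$. As $n\|u\|\le L\sqrt n$, we get $W_n(L)\ge T\operatorname{opt}(B')-ZL\sqrt n$, which gives the bound.

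If $0<\|u\|\le\rho$, then $B'-u$ is a convex combination of $B'$ and the feasible vector $B'-\rho u/\|u\|$, with weight $\|u\|/\rho$ on the latter. On feasible vectors, $\operatorname{opt}$ is concave with values in $[0,1]$, so $Z=1/\rho$ is admissible. For $\rho=0$, there is nothing to check.

For the second part, (1) gives
$$W_T(L)=\inf_wT\operatorname{opt}(B-w/T)\le T\operatorname{opt}(B)-\sup_w\langle\lambda^\star_B,w\rangle,$$
where $w$ ranges over the ball of radius $L\sqrt T$ in $V$. The supremum equals $L\sqrt T\|P_V\lambda^\star_B\|$. $\blacksquare$

**Proof of Corollary 2.** A policy can be chosen separately on each group. The attainable means of $y_t$ thus form the box $\prod_g[\underline y_g,\overline y_g]$.

We apply Lemma 3 with $L=L_T$ and $\rho=\rho_0/2$, so that $\mu\le L_T^2/(2\rho_0)$. The assumptions give $\mu/T\le\rho_0$ and $\mu/T\le\gamma_{\min}\tau$. Hence
$$\Phi(s_0\gamma)=(s_0,0,\dots,0)\le B'.$$
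For any $y$, writing $y_g=(y_g-\gamma_g\sum_{g'}y_{g'})+\gamma_g\sum_{g'}y_{g'}$ shows that $\|y\|_\infty\le2\|\Phi y\|$. So if $u=\Phi y$ has norm at most $\rho$, then $s_0\gamma-y$ is attainable, and its cost is at most $B'-u$. Lemma 3 therefore applies with $Z=2/\rho_0$.

It remains to bound $\operatorname{opt}(B)-\operatorname{opt}(B')$. Let $y^\star$ be the mean of $y_t$ under a policy that is optimal for $B$, and let $y^\perp=y^\star-(\sum_gy^\star_g)\gamma$. The entries of $y^\perp$ sum to zero and satisfy $|y^\perp_g|\le\gamma_g\tau$. The vector
$$y'=y^\star-\frac\mu T\,\gamma-\frac\mu{T\tau\gamma_{\min}}\,y^\perp$$
thus satisfies $\Phi y'\le B'$ and $\|y'-y^\star\|_\infty\le\zeta$, where $\zeta=2\mu/(T\gamma_{\min})$.

The point $y''=s_0\gamma+(\rho_0/\zeta)(y'-y^\star)$ is attainable. With $\chi=\zeta/(\zeta+\rho_0)$,
$$(1-\chi)y^\star+\chi y''=(1-\chi)y'+\chi s_0\gamma.$$
The corresponding mixture of policies has cost at most $B'$ and reward at least $\operatorname{opt}(B)-\chi$. Since $\chi\le\zeta/\rho_0$,
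$$\Gamma(L_T)\le\frac{T\zeta}{\rho_0}+\frac{2L_T\sqrt T}{\rho_0}\le\frac{L_T^2}{\rho_0^2\gamma_{\min}}+\frac{2L_T\sqrt T}{\rho_0}.$$
Theorem 1 concludes. $\blacksquare$

**Details for Example 1.** Shocks are the vectors $(w,-w)$ with $|w|\le L\sqrt{n/2}$. Let $y$ be the mean total of the first $T-n$ rounds. A shock can be absorbed if and only if $|y+w|\le T\tau+\rho n$. The choice $y=0$ is attainable and minimizes $\max_w|y+w|$, which gives the stated condition.

**Details for Example 2.** Adding the first two constraints shows that, for $0\le b<3\theta/8$,
$$\operatorname{opt}(B-b\mathbf 1)=\frac58-\frac b\theta.$$
The optimum is attained at $(0,\frac18-\frac b\theta)$, inside the square of attainable means. The optimal dual variable is therefore $(\frac1{2\theta},\frac1{2\theta},0)$. This gives both claims involving $T^{5/6}$.

Now apply Lemma 3 with $L=L_T$ and $\rho=1/8$, so that $\mu\le2L_T^2$. Take $T$ large enough that $\mu/(T\theta)\le1/4$. A vector $u\in V$ has the form $(w_1+\theta w_2,-w_1+\theta w_2,w_2)$ with $|w_1|,|w_2|\le\|u\|$. If $\|u\|\le1/8$, the mean $(-w_1,\frac18-\frac\mu{T\theta}-w_2)$ is attainable. It has cost at most $B'-u$ and reward at least $\operatorname{opt}(B')-\|u\|$. So $Z=1$ is admissible, and
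$$\Gamma(L_T)\le\frac{2L_T^2}\theta+L_T\sqrt T=\widetilde O(\sqrt T).$$

## Appendix E. Proof of Theorem 2

Let $E=\mathbb R\times V$ and $Y_t=(r_t,c_t)\in E$. Let $\bar Y_t$ be the conditional mean of $Y_t$ given the first $t-1$ rounds. Given these rounds, any strategy applies some static policy to a fresh context, so $\bar Y_t\in\mathcal K$. Put $p_0=\sqrt{\delta_0}=\varsigma^4/(256(d+1)^2)$.

**Step 1: Anti-concentration.** For a unit vector $\theta\in E$ and $n\ge1$, let $X=\sum_{t\le n}\langle\theta,Y_t-\bar Y_t\rangle$. We claim that
$$\mathbb P\big(X\le-2\kappa\sqrt n\big)\ge p_0.\tag{18}$$
Assumption 2 gives $\mathbb EX^2\ge n\varsigma^2$. Since $|\langle\theta,Y_t\rangle|\le\sqrt{d+1}$, Hoeffding–Azuma gives $\mathbb P(|X|>x)\le2e^{-x^2/(2n(d+1))}$. Integrating, we get $\mathbb EX^4\le16n^2(d+1)^2$.

By Hölder's inequality, $\mathbb EX^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$. As $X$ is centered, its negative part satisfies
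$$\mathbb EX_-=\tfrac12\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{2(\mathbb EX^4)^{1/2}}\ge\frac{\varsigma^3\sqrt n}{8(d+1)}=4\kappa\sqrt n.$$
The Paley–Zygmund inequality then proves (18):
$$\mathbb P\big(X_-\ge\tfrac12\mathbb EX_-\big)\ge\frac{(\mathbb EX_-)^2}{4\,\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{16\,\mathbb EX^4}\ge p_0.$$

**Step 2: Reaching a convex set requires room.** Let $\mathcal C\subseteq E$ be closed and convex, and suppose that some strategy achieves $\mathbb P(\sum_{t\le n}Y_t\in\mathcal C)>1-p_0$. We claim that
$$\mathcal C-n\mathcal K\ \supseteq\ \{\omega\in E:\|\omega\|\le2\kappa\sqrt n\}.\tag{19}$$
The set $\mathcal C-n\mathcal K$ is non-empty and convex, and it is closed because $\mathcal K$ is compact. Suppose that it misses a point $\omega$ of the ball. Strict separation gives a unit vector $\theta\in E$ such that
$$\langle\theta,y\rangle>\langle\theta,\omega\rangle\ge-2\kappa\sqrt n\qquad\text{for all }y\in\mathcal C-n\mathcal K.$$
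By convexity, $\sum_{t\le n}\bar Y_t\in n\mathcal K$. So the event $\sum_{t\le n}Y_t\in\mathcal C$ implies $X>-2\kappa\sqrt n$. By (18), it has probability at most $1-p_0$, a contradiction.

**Step 3: Two applications of Step 2.** Let
$$\mathcal C=\{(y_0,y)\in E:\ y_0\ge T\operatorname{opt}(B)-\bar R,\ \ y\le TB\}.$$
Suppose that a strategy achieves $\mathbb P(\sum_{t\le T}Y_t\notin\mathcal C)<p_0^2$. We must show that $\bar R\ge\Gamma(\kappa)+\kappa\sqrt T$.

Fix $1\le n\le T$. By Markov's inequality, with probability larger than $1-p_0$, the conditional probability of missing $\mathcal C$ given the first $T-n$ rounds is below $p_0$. Conditionally on such a history, the rest of the play is an $n$-round strategy for which Assumption 2 holds. Apply (19) to it and to the set $\mathcal C-\sum_{t\le T-n}Y_t$. This shows that $\sum_{t\le T-n}Y_t$ belongs to
$$\mathcal C'=\bigcap_{\omega\in E,\ \|\omega\|\le2\kappa\sqrt n}\big(\mathcal C-n\mathcal K-\omega\big).$$

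The set $\mathcal C'$ is deterministic, closed and convex, and the first $T-n$ rounds reach it with probability larger than $1-p_0$. A second application of (19) yields a policy $\pi$ with
$$(T-n)\big(r(\pi),c(\pi)\big)+\big(-\kappa\sqrt{T-n},\,0\big)\in\mathcal C'.$$
For $n=T$, this only says that $0\in\mathcal C'$, which is already known.

Let $w\in V$ with $\|w\|\le\kappa\sqrt n$, and take $\omega=(-\kappa\sqrt n,w)$ in the definition of $\mathcal C'$. We obtain a policy $\pi^w$ such that
$$(T-n)c(\pi)+nc(\pi^w)+w\le TB$$
and
$$(T-n)r(\pi)+nr(\pi^w)\ge T\operatorname{opt}(B)-\bar R+\kappa\big(\sqrt{T-n}+\sqrt n\big).$$
The policy $\pi$ does not depend on $w$, so $W_n(\kappa)\ge T\operatorname{opt}(B)-\bar R+\kappa\sqrt T$. This holds for every $n$, hence $\Gamma(\kappa)\le\bar R-\kappa\sqrt T$, as required.

The last claim of the theorem follows by taking $\bar R=T$, since $R_T\le T$ always. $\blacksquare$
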